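\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\prob}{\mathrm{pr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hs}{\mathcal{S}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\inner}[1]{\langle #1 \rangle}

\begin{document}

\title{On the escape of sample centres of mass on Hilbert spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the unit sphere of an infinite-dimensional Hilbert space, every finite sample has a Fr\'echet mean, although the distribution it comes from may have none. We determine what the sample mean does in that case. It converges weakly to a point of norm $r<1$. Under a mild condition on the eigenvalues of the second moment operator, it is unique with probability tending to one and has a linear expansion in norm. As a consequence, two samples of equal size that share a fraction $\tau$ of their observations have means whose inner product tends to $r^2+(1-r^2)\tau$. The eigenvalue condition cannot be weakened. Under regular variation, the means of a growing sample follow an explicit helix in logarithmic time. The results cover $L^p$ centres of mass for all $p\geq2$, and for all $p>1$ if the distribution is symmetric.
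\end{abstract}

\section{Introduction}

\subsection{Population and sample centres of mass}

A sample average is normally understood as an estimate of a population average. For square-root densities, shapes of curves and other functional data of unit norm, both averages are defined by a minimisation over the sphere $\hs=\{x\in\Hil \mid \norm{x}=1\}$ of an infinite-dimensional separable real Hilbert space $\Hil$. The distance on $\hs$ is $d_\hs(x,y)=\arccos\inner{x,y}$.

\begin{definition}[\citealp{frechet,afsari}]
Let $p>1$, and let $X,X_1,X_2,\ldots$ be independent with distribution $\nu$ on $\hs$. An $L^p$ centre of mass of $\nu$ is a minimiser over $\hs$ of $F(s)=E\{d_\hs^p(s,X)\}$. A sample centre is a minimiser over $\hs$ of $F_n(s)=n^{-1}\sum_{i=1}^n d_\hs^p(s,X_i)$. For $p=2$ these are the population and sample Fr\'echet means.
\end{definition}

We write $\hat m_n$ for any measurable choice of sample centre, and $\hat m_I$ for a sample centre of $(X_i)_{i\in I}$, where $I$ is a finite deterministic set.

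\subsection{When the population centre exists}

On finite-dimensional spheres the sample Fr\'echet mean is consistent, and is asymptotically normal under regularity conditions \citep{bp03,bp05}. Its convergence can be slower than $n^{-1/2}$ if the Hessian of $F$ degenerates \citep{eh19}. On $\hs$, \citet{yokota} proved existence and uniqueness for $p\geq 2$ when $\nu$ is supported in a cap of radius less than $\pi/2$, and \citet{schoetz} bounds the mean squared error of the sample Fr\'echet mean in this setting. \citet{dai} proved a strong law and a central limit theorem for supports of diameter at most $\pi/2$. The strong law of \citet{jaffe} covers many infinite-dimensional spaces, but its hypotheses imply that centres always exist.

\subsection{When it does not}

\citet[Proposition 1]{tavakoli} showed that on $\hs$ the population centre can fail to exist. If $(e_j)$ is an orthonormal basis and the weights $\sigma_j>0$ sum to one, then
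\begin{equation}\label{eq:example}
  \nu=\sum_{j=1}^\infty \frac{\sigma_j}{2}\,(\delta_{e_j}+\delta_{-e_j})
\end{equation}
has no $L^p$ centre of mass for any $p>1$. Theorem 1 of the same paper shows that a centre does exist if the support of $\nu$ does not span a dense subspace. In particular, $\hat m_n$ always exists. One can therefore compute the sample centre for every $n$ while there is no population centre for it to estimate. Where does it go?

This question does not seem to have been studied. The general strong laws of \citet{ziezold} and \citet{ej} state that accumulation points of sample centres are population centres, so here they say only that $(\hat m_n)$ has no accumulation point. In this paper we give an expansion of $\hat m_n$ with an error that vanishes in norm. From it we obtain the limiting distances between the centres of overlapping samples, and the curve followed by the centre of a growing sample. Apart from symmetry when $p<2$, the expansion needs a single condition, on the second moments, and we show that this condition is sharp. The proofs are collected in the appendix.

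\section{Main results}

Let $g(t)=(\arccos t)^p$. As in \citet{tavakoli}, we extend $F$ and $F_n$ to the closed unit ball $B$ of $\Hil$ by
\[
  F(u)=E\{g(\inner{u,X})\},\qquad F_n(u)=n^{-1}\sum_{i=1}^n g(\inner{u,X_i}).
\]
Let $\Sigma=E(X\otimes X)$, with eigenvalues $\sigma_1\geq\sigma_2\geq\cdots$. For \eqref{eq:example} these are the weights. We call $\nu$ symmetric if $X$ and $-X$ have the same distribution.

\begin{assumption}\label{as:none}
The distribution $\nu$ has no $L^p$ centre of mass. If $1<p<2$, it is also symmetric.
\end{assumption}

By the existence theorem quoted above, Assumption~\ref{as:none} implies that $\Sigma$ is injective. Our starting point is an elementary observation. It rests on the convexity of $g$ for $p\geq2$, which for $p=2$ has been used by \citet{eltzner} and \citet{schoetz}.

\begin{proposition}\label{prop:weak}
Under Assumption~\ref{as:none}, $F$ has a unique minimiser $\mu$ over $B$, its norm $r=\norm{\mu}$ is less than one, and almost surely $\hat m_n$ converges weakly to $\mu$. Every symmetric $\nu$ with injective $\Sigma$ satisfies Assumption~\ref{as:none}, with $\mu=0$.
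\end{proposition}

We call $\mu$ the weak centre of $\nu$. The difference $\hat m_n-\mu$ has squared norm tending to $1-r^2$, and it becomes orthogonal to every fixed direction. To describe it we use the following condition.

\begin{assumption}\label{as:spec}
As $\lambda\downarrow0$,
\[
  D(\lambda):=\sum_{j=1}^\infty\frac{\lambda\sigma_j}{(\lambda+\sigma_j)^2}\longrightarrow\infty .
\]
\end{assumption}

The function $D(\lambda)$ is a smoothed count of the eigenvalues of order $\lambda$: each eigenvalue in $[\lambda/2,2\lambda]$ contributes at least $2/9$. Assumption~\ref{as:spec} thus holds whenever $\sigma_{j+1}/\sigma_j\to1$, which includes polynomial decay and the decay $\exp(-j^\beta)$ for $0<\beta<1$. It fails for geometric decay. The two assumptions can be brought about by an arbitrarily small contamination; compare \citet{hl}, who study the density of distributions with non-unique means.

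\begin{proposition}\label{prop:dense}
For $p\geq2$, the distributions satisfying Assumptions~\ref{as:none} and~\ref{as:spec} are dense in total variation among all distributions on $\hs$.
\end{proposition}

Define the scores at the weak centre, their covariance, and the Hessian of $F$ there by
\[
  \zeta_i=-g'(\inner{\mu,X_i})X_i,\qquad V=E(\zeta_1\otimes\zeta_1),\qquad
  A=E\{g''(\inner{\mu,X})\,X\otimes X\}.
\]
The scores have mean zero because $\mu$ is an interior minimiser. For $\lambda,\lambda'>0$ put
\[
  \Psi(\lambda,\lambda')=\tr\{(A+\lambda)^{-1}V(A+\lambda')^{-1}\},\qquad \Psi(\lambda)=\Psi(\lambda,\lambda).
\]
The function $\Psi(\lambda)$ decreases continuously and strictly from $\infty$ to $0$, so there is a unique $\lambda_n>0$ with
\[
  \Psi(\lambda_n)=(1-r^2)\,n .
\]

\begin{theorem}\label{thm:expansion}
Under Assumptions~\ref{as:none} and~\ref{as:spec}, the sample centre is unique with probability tending to one, and
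\[
  \Big\lVert\, \hat m_n-\mu-(A+\lambda_n)^{-1}\,\frac1n\sum_{i=1}^n\zeta_i \,\Big\rVert\longrightarrow0
  \quad\text{in probability}.
\]
\end{theorem}

The constraint $\norm{\hat m_n}=1$ acts as a ridge penalty, as it does in trust region problems \citep{ms}. The penalty $\lambda_n$ is the one at which the sampling noise makes up the missing squared length $1-r^2$. In contrast with the usual expansions of $M$-estimators, the linear term does not tend to zero. Linearisation is possible because this term is nearly orthogonal to each of the $n$ observations from which it is built.

The next result shows that, for samples of equal size, the operators $A$ and $V$ drop out of the limiting distances.

\begin{theorem}\label{thm:overlap}
Under Assumptions~\ref{as:none} and~\ref{as:spec}, let $I$ and $J$ be index sets of sizes $n\to\infty$ and $k\to\infty$. Then
\begin{equation}\label{eq:general}
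  \cos d_\hs(\hat m_I,\hat m_J)=r^2+\frac{|I\cap J|}{nk}\,\Psi(\lambda_n,\lambda_k)+o_P(1).
\end{equation}
In particular, if $k=n$ and $|I\cap J|/n\to\tau$, then
\begin{equation}\label{eq:overlap}
  \cos d_\hs(\hat m_I,\hat m_J)\longrightarrow r^2+(1-r^2)\tau\quad\text{in probability}.
\end{equation}
\end{theorem}

For every symmetric distribution covered by the theorem and every $p>1$, replacing the whole sample turns the centre through an angle of $\pi/2$ in the limit, and replacing half of it turns the centre through $\pi/3$. When observations are added instead of replaced, the decay of the spectrum becomes visible.

\begin{theorem}\label{thm:helix}
Under Assumptions~\ref{as:none} and~\ref{as:spec}, suppose that there is a $\gamma\in[0,1]$ such that $\Psi(y\lambda)/\Psi(\lambda)\to y^{-1-\gamma}$ as $\lambda\downarrow0$, for all $y>0$. Then for every $t>1$, in probability,
\[
  \cos d_\hs(\hat m_n,\hat m_{\lfloor tn\rfloor})\longrightarrow
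  r^2+(1-r^2)\,\frac{1-q^{-\gamma}}{\gamma\,(q-1)},\qquad q=t^{1/(1+\gamma)},
\]
where the fraction is read as $(\log t)/(t-1)$ if $\gamma=0$. If $\nu$ is symmetric, $\Sigma$ is injective and $\sigma_j\sim cj^{-\alpha}$ with $c>0$ and $\alpha>1$, then all the hypotheses hold, with $r=0$ and $\gamma=1/\alpha$.
\end{theorem}

The limiting distance between two points of the path $s\mapsto\hat m_{\lfloor ne^s\rfloor}$ depends only on the difference of their parameters. This is the defining property of a helix, or screw line, in Hilbert space \citep{vns}. The sample centre never settles: asymptotically, each doubling of the sample size moves it by the same positive distance.

As an example, take the angular central Gaussian distribution \citep[see][]{lst}, that is, $X=Z/\norm{Z}$ with $Z=\sum_j c_j^{1/2}G_je_j$. Here the $c_j>0$ are summable and the $G_j$ are independent standard normal variables. By symmetry $\Sigma$ is diagonal, with entries $c_jE(G_j^2\norm{Z}^{-2})$. These are asymptotic to $c_jE(\norm{Z}^{-2})$ by Bessel's inequality, since $\norm{Z}^{-2}$ is square integrable and the variables $(G_j^2-1)/\sqrt2$ are orthonormal. For Brownian motion in $L^2[0,1]$ we have $c_j\sim(\pi j)^{-2}$. Normalised Brownian paths therefore have no centre for any $p>1$, and
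\[
  \cos d_\hs(\hat m_n,\hat m_{\lfloor tn\rfloor})\longrightarrow\frac{2}{t^{1/3}+t^{2/3}} .
\]
For instance, the distance between $\hat m_n$ and $\hat m_{8n}$ tends to $\arccos(1/3)$.

Our last result shows that Assumption~\ref{as:spec} is sharp.

\begin{theorem}\label{thm:sharp}
Let $p>1$ and let $\nu$ be given by \eqref{eq:example}. The following are equivalent:
\begin{enumerate}
\item[(a)] Assumption~\ref{as:spec} holds;
\item[(b)] the sample centre is unique with probability tending to one;
\item[(c)] for some choice of sample centres, $\cos d_\hs(\hat m_I,\hat m_J)\to1/2$ in probability, where $I=\{1,\ldots,2n\}$ and $J=\{n+1,\ldots,3n\}$.
\end{enumerate}
\end{theorem}

Every injective $\Sigma$ is the second moment operator of a distribution \eqref{eq:example}. Hence no weaker condition on $\Sigma$ can guarantee either the uniqueness in Theorem~\ref{thm:expansion} or the limit \eqref{eq:overlap}.

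\section{Statistical Implications}

Under Assumptions~\ref{as:none} and~\ref{as:spec}, the absence of a population centre is easy to miss. With probability tending to one the sample centre is unique, so the indicator of non-uniqueness in \citet[Remark 1]{tavakoli} gives no warning. By \eqref{eq:overlap} with $\tau=1$, replacing $o(n)$ observations by fresh ones moves the centre by $o_P(1)$, so it also looks stable. Yet an independent replication of the study returns a centre at distance $\arccos(r^2)+o_P(1)$.

Splitting the sample reveals the problem. If $I$ and $J$ are disjoint halves, then $\inner{\hat m_I,\hat m_J}$ is a consistent estimator of $r^2<1$, and it needs no estimate of $A$, $V$ or the spectrum. Suppose instead that $p\geq2$, that $\Sigma$ is injective and that a population centre exists. The proof of Proposition~\ref{prop:weak} then applies with $r=1$. Weak convergence of unit vectors to a unit vector is convergence in norm, so the same statistic tends to one.

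The weak centre itself can be estimated in norm, although $\hat m_n$ does not do so. Divide the data into $b$ blocks of equal size, compute a centre of each block by the same rule, and let $\bar m$ be the average of these centres in $\Hil$. For two distinct blocks $I$ and $J$,
\[
  E\norm{\bar m-\mu}^2\leq 4/b+E\inner{\hat m_I-\mu,\hat m_J-\mu}.
\]
By Proposition~\ref{prop:weak}, Theorem~\ref{thm:overlap} and bounded convergence, this tends to zero as soon as both the number and the size of the blocks tend to infinity. If $r>0$, then $\bar m/\norm{\bar m}$ consistently estimates $\mu/r$, which can serve as a location on $\hs$ in place of the missing centre.

\section{Discussion}

Three matters are left open. For $1<p<2$ and non-symmetric $\nu$, the function $F$ need not be convex on $B$, and our results do not apply. Theorem~\ref{thm:sharp} shows that Assumption~\ref{as:spec} is necessary for the family \eqref{eq:example}, but we do not claim this for each individual distribution, and we have not identified the limits under geometric decay. Finally, Theorem~\ref{thm:helix} gives the distances between finitely many points of the path; we have not proved a version that is uniform in $t$.

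\appendix

\section*{Appendix: Proofs of the main results}

Throughout, $c$ and $C$ are positive constants that do not depend on the sample size and may change from line to line. For $t=\cos\theta$ with $0<\theta<\pi$,
\[
  g'(t)=-\frac{p\,\theta^{p-1}}{\sin\theta},\qquad
  g''(t)=\frac{p\,\theta^{p-2}(p-1-\theta\cot\theta)}{\sin^2\theta}.
\]
Thus $g'<0$ and $g''(0)>0$ for all $p>1$. If $p\geq2$, then $g''>0$ on $(-1,1)$, since $\theta\cot\theta<1$. We also have $g(t)+g(-t)=\theta^p+(\pi-\theta)^p>2g(0)$ for $t\neq0$. Together with $g''(0)>0$, this gives a $c_0>0$ such that
\begin{equation}\label{eq:even}
  \{g(t)+g(-t)\}/2-g(0)\geq c_0t^2,\qquad |t|\leq1 .
\end{equation}
Any $u\in B$ can be moved to $\hs$ by adding a vector orthogonal to the data. Hence the sample centres are exactly those minimisers of $F_n$ over $B$ that lie in $\hs$.

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
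In the weak topology, $B$ is compact and metrisable, $\hs$ is dense in $B$, and $F$ is continuous by dominated convergence. So $\inf_\hs F=\min_BF$, and the centres of $\nu$ are the minimisers over $B$ that lie in $\hs$. Let $\Sigma$ be injective. If $p\geq2$, then $F$ is strictly convex and has a unique minimiser $\mu$. If $\nu$ is symmetric, then \eqref{eq:even} gives $F(u)-F(0)\geq c_0\inner{u,\Sigma u}$, so the unique minimiser is $\mu=0$. In both cases $\nu$ has no centre if and only if $\norm{\mu}<1$.

A uniformly bounded class of functions that depend continuously on a parameter in a compact metric space obeys the uniform strong law \citep[Example 19.8]{vdv}. Hence $\sup_B|F_n-F|\to0$ almost surely. On this event every weak accumulation point of $(\hat m_n)$ minimises $F$ over $B$, and so equals $\mu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
First mix the given distribution with a small multiple of \eqref{eq:example}, with weights proportional to $j^{-3/2}$, and call the result $\nu$. Then $\Sigma$ is injective and $\sigma_j\geq cj^{-3/2}$, and both properties survive further contamination. Since $\sigma_j\leq1/j$, we get $D(\lambda)\geq(4\lambda)^{-1}\sum_{j>1/\lambda}\sigma_j\geq c\lambda^{-1/2}$ for small $\lambda$, which gives Assumption~\ref{as:spec}.

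If $\nu$ has no centre, we are done. Otherwise the minimiser of the strictly convex function $F$ over $B$ lies in $\hs$. For $s\in(0,1)$, its minimiser over $sB$ is then of the form $sx$ with $x\in\hs$, and $\nabla F(sx)=-ax$ for some $a\geq0$. Convexity gives $as\leq F(0)-F(sx)\leq\pi^p$. Put $b=a/|g'(-s)|$. The strictly convex function $u\mapsto F(u)+b\,g(\inner{u,-x})$ is stationary at the interior point $sx$, so $(\nu+b\delta_{-x})/(1+b)$ has no centre. As $s\uparrow1$ we have $|g'(-s)|\to\infty$, and hence $b\to0$.
\end{proof}

The proof of Theorem~\ref{thm:expansion} uses four lemmas, in which Assumptions~\ref{as:none} and~\ref{as:spec} are in force. The first replaces convexity when $p<2$.

\begin{lemma}\label{lem:pointwise}
There are $s_0\in(r,1)$, $t_0>0$, $c>0$ and an odd Lipschitz function $\omega:\Real\to\Real$ vanishing on $[-t_0,t_0]$ such that
\[
  g(t)-g(s)-g'(s)(t-s)\geq c(t-s)^2+\omega(t-s),\qquad |s|\leq s_0,\ |t|\leq1 .
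\]
In particular, $g$ is convex on $[-s_0,s_0]$. If $p\geq2$, one can take $\omega=0$.
\end{lemma}

\begin{proof}
For any continuous $\omega$ that vanishes near zero, the function
\[
  Q(t,s)=\{g(t)-g(s)-g'(s)(t-s)-\omega(t-s)\}/(t-s)^2,\qquad Q(s,s)=g''(s)/2,
\]
is continuous on $[-1,1]\times(-1,1)$. If $p\geq2$ and $\omega=0$, it is positive, and compactness gives the result for any $s_0\in(r,1)$.

Let $p<2$, so that $r=0$. The odd function $f(t)=\{g(t)-g(-t)\}/2-g'(0)t$ is $O(|t|^3)$ at zero. Choose $t_0\in(0,1)$ with $|f(t)|\leq c_0t^2/2$ for $|t|\leq t_0$. Let $\omega$ be odd, zero on $[0,t_0]$, constant on $[1,\infty)$, and on $[t_0,1]$ a piecewise linear interpolant of $f-f(t_0)$ with error at most $c_0t_0^2/4$. Then $|f(t)-\omega(t)|\leq3c_0t^2/4$ on $[-1,1]$, and \eqref{eq:even} gives $Q(t,0)\geq c_0/4$. By uniform continuity, $Q(t,s)\geq c_0/8$ for all $|t|\leq1$ and all sufficiently small $|s|$.
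\end{proof}

We now set up the notation for the remaining lemmas. Since $|\inner{\mu,X}|\leq r<1$, with $r=0$ if $p<2$, the variables $-g'(\inner{\mu,X})$ and $g''(\inner{\mu,X})$ lie between two positive constants. Hence $c\Sigma\leq A\leq C\Sigma$ and $c\Sigma\leq V\leq C\Sigma$. Let $a_1\geq a_2\geq\cdots$ be the eigenvalues of $A$, and let $v_j$ be the diagonal entries of $V$ in the corresponding eigenbasis. Then $v_j\asymp a_j$, and $a_j\asymp\sigma_j$ by the min--max principle. Moreover,
\begin{equation}\label{eq:psi}
  \Psi(\lambda,\lambda')=\sum_j\frac{v_j}{(a_j+\lambda)(a_j+\lambda')} .
\end{equation}
This gives the properties of $\Psi$ stated before Theorem~\ref{thm:expansion}, and shows that $\lambda\Psi(\lambda)\asymp D(\lambda)$.

Fix $\kappa\in(0,2]$ and define $\lambda$, which depends on $n$, by $\Psi(\lambda)=\kappa n$. The choice $\kappa=1-r^2$ gives $\lambda_n$. We have $\lambda\to0$, and therefore
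\[
  n\lambda\asymp D(\lambda)\longrightarrow\infty .
\]
This is the only use of Assumption~\ref{as:spec}. We take $n$ so large that $n\lambda\geq2$, and write
\begin{gather*}
  R=(A+\lambda)^{-1},\qquad h=\frac1n\sum_{i=1}^nR\zeta_i,\qquad w=\mu+h,\qquad \ell_i=\inner{X_i,RX_i},\\
  \norm{u}_\lambda^2=\inner{u,(A+\lambda)u},\qquad
  \hat A=\frac1n\sum_{i=1}^ng''(\inner{\mu,X_i})\,X_i\otimes X_i .
\end{gather*}
Normalising by $R^{1/2}$ is standard in the analysis of kernel ridge regression \citep{cdv}. What lets us dispense with moment conditions and logarithmic factors is that $\norm{X_i}=1$ implies $\ell_i\leq\norm{RX_i}$. Thus
\begin{equation}\label{eq:lev}
  \ell_i\leq1/\lambda,\qquad E(\ell_i^2)\leq E\norm{RX}^2\leq C\Psi(\lambda)\leq Cn .
\end{equation}
Also, since $\Sigma\leq C(A+\lambda)$, for every $y\in\Hil$,
\begin{equation}\label{eq:dir}
  E\inner{y,R\zeta_1}^2\leq C\inner{y,Ry}\leq C\norm{y}^2/\lambda .
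\end{equation}

\begin{lemma}\label{lem:inner}
Let $|I|=n\to\infty$ and $|J|=k\to\infty$. Let $\Psi(\lambda')=\kappa k$ and $R'=(A+\lambda')^{-1}$, and put $h_I=n^{-1}\sum_{i\in I}R\zeta_i$ and $h_J=k^{-1}\sum_{j\in J}R'\zeta_j$. Then
\[
  \inner{\mu,h_I}=o_P(1),\qquad \inner{h_I,h_J}=\frac{|I\cap J|}{nk}\Psi(\lambda,\lambda')+o_P(1).
\]
In particular, $\norm{w}^2\to r^2+\kappa$ in probability.
\end{lemma}

\begin{proof}
By \eqref{eq:dir}, $E\inner{\mu,h_I}^2\leq C/(n\lambda)$. Next, $\inner{h_I,h_J}=(nk)^{-1}\sum_{i\in I,j\in J}\inner{R\zeta_i,R'\zeta_j}$. The terms with $i=j$ are independent. Their contribution has the stated mean, and variance at most
\[
  n(nk)^{-2}\,C\Psi(\lambda)/\lambda'^2\leq C(k\lambda')^{-2}.
\]
A term $(i,j)$ with $i\neq j$ has mean zero and is uncorrelated with every other such term except $(j,i)$. By \eqref{eq:dir} applied to $R'$, its second moment is at most $C\Psi(\lambda)/\lambda'\leq Cn/\lambda'$. The contribution of these terms therefore has second moment at most $C/(k\lambda')$.
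\end{proof}

\begin{lemma}\label{lem:moments}
The following hold.
\begin{enumerate}
\item[(i)] The operator norm of $R^{1/2}(\hat A-A)R^{1/2}$ is $o_P(1)$.
\item[(ii)] $\sum_{i\leq n}\inner{h,X_i}^4=O_P(1)$ and $\max_{i\leq n}|\inner{h,X_i}|=o_P(1)$.
\item[(iii)] The residual $\rho=\nabla F_n(w)+\lambda w$ satisfies $\norm{R^{1/2}\rho}^2=o_P(\lambda)$.
\end{enumerate}
\end{lemma}

By (ii), $\max_i|\inner{w,X_i}|\leq s_0$ with probability tending to one. We work on this event, on which the formula for $F_n$ defines a smooth function near $w$, even if $w\notin B$.

\begin{proof}
(i) Put $\xi_i=g''(\inner{\mu,X_i})^{1/2}R^{1/2}X_i$, so that $\norm{\xi_i}^2\leq C\ell_i$. The operator $M=E(\xi_1\otimes\xi_1)=R^{1/2}AR^{1/2}$ has norm at most one. With $Y_i=\xi_i\otimes\xi_i-M$, the operator in (i) is $n^{-1}\sum_iY_i$. Expanding the fourth power, and using $E(Y_i)=0$ and $\tr(Y_1Y_2Y_1Y_2)\leq\tr(Y_1^2Y_2^2)$, we get
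\[
  E\tr\Big\{\Big(\sum_iY_i\Big)^4\Big\}\leq nE\tr(Y_1^4)+3n^2\tr\{(EY_1^2)^2\}.
\]
The triangle and Jensen inequalities for the Schatten $4$-norm give $E\tr(Y_1^4)\leq16E\norm{\xi_1}^8$. Also $0\leq EY_1^2\leq W:=E(\norm{\xi_1}^2\xi_1\otimes\xi_1)$, so
\[
  \tr\{(EY_1^2)^2\}\leq\tr(W^2)=E(\norm{\xi_1}^2\norm{\xi_2}^2\inner{\xi_1,\xi_2}^2)
  \leq E(\norm{\xi_1}^4\inner{\xi_1,\xi_2}^2)\leq E\norm{\xi_1}^6 .
\]
The middle inequality uses $2xy\leq x^2+y^2$ and exchangeability, and the last uses $\norm{M}\leq1$. By \eqref{eq:lev},
\begin{equation}\label{eq:xi}
  E\norm{\xi_1}^4\leq Cn,\qquad E\norm{\xi_1}^6\leq Cn/\lambda,\qquad E\norm{\xi_1}^8\leq Cn/\lambda^2 .
\end{equation}
Hence $E\norm{n^{-1}\sum_iY_i}^4\leq C(n\lambda)^{-2}+C(n\lambda)^{-1}\to0$.

(ii) Write $n\inner{h,X_1}=\sum_j\inner{R\zeta_j,X_1}$. Every summand has absolute value at most $C(\ell_1\ell_j)^{1/2}\leq C(n\ell_1)^{1/2}$, since $\ell_j\leq1/\lambda\leq n$. Given $X_1$, the summands with $j\geq2$ are independent and centred, with variance at most $C\ell_1$ by \eqref{eq:dir}. We apply to them the inequality $E(\sum Z_j)^{2l}\leq C\{(\sum EZ_j^2)^l+\sum EZ_j^{2l}\}$ of \citet{rosenthal}, and bound the summand $j=1$ directly. This yields
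\[
  E(\inner{h,X_1}^{2l}\mid X_1)\leq C(\ell_1/n)^l,\qquad l=2,3 .
\]
By \eqref{eq:lev}, $E\sum_i\inner{h,X_i}^4\leq C$ and $E\sum_i\inner{h,X_i}^6\leq C/(n\lambda)\to0$.

(iii) Taylor's formula for $g'$ and the identity $(A+\lambda)h=n^{-1}\sum_i\zeta_i$ give
\[
  \rho=\lambda\mu+\frac1n\sum_ib_iX_i+(\hat A-A)h,\qquad |b_i|\leq C\inner{h,X_i}^2 .
\]
For the first term, $\norm{\lambda R^{1/2}\mu}^2=\lambda\inner{\mu,\lambda R\mu}=o(\lambda)$, because $A$ is injective and so $\lambda R\to0$ strongly. For the second, the Cauchy--Schwarz inequality, (i) and (ii) give
\[
  \Big\lVert\frac1n\sum_ib_iR^{1/2}X_i\Big\rVert^2\leq C\,\norm{R^{1/2}\hat AR^{1/2}}\,\frac1n\sum_ib_i^2=O_P(1/n).
\]
For the third, put $\eta_j=R^{1/2}\zeta_j$, which is a bounded scalar multiple of $\xi_j$ and has mean zero. Then
\[
  R^{1/2}(\hat A-A)h=n^{-2}\sum_{i\neq j}Y_i\eta_j+n^{-2}\sum_iY_i\eta_i .
\]
In the first sum, two terms are orthogonal in mean square unless they involve the same pair of indices. Moreover $E\norm{Y_1\eta_2}^2\leq E\inner{\eta_2,W\eta_2}\leq C\tr W\leq Cn$. The first part thus has second moment at most $C/n$. In the second sum the terms are independent, with $E(Y_1\eta_1)=E(\inner{\xi_1,\eta_1}\xi_1)$. The Cauchy--Schwarz inequality, $\norm{M}\leq1$ and \eqref{eq:xi} give
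\[
  \norm{E(Y_1\eta_1)}^2\leq E\inner{\xi_1,\eta_1}^2\leq Cn,\qquad
  E\norm{Y_1\eta_1}^2\leq CE(\norm{\xi_1}^6+\norm{\xi_1}^2)\leq Cn/\lambda .
\]
The second part thus has second moment at most $C/n+C/(n^2\lambda)\leq C/n$. Since $1/n=o(\lambda)$, (iii) follows.
\end{proof}

\begin{lemma}\label{lem:key}
There is a $c_1>0$, not depending on $\kappa$, such that for every $\varepsilon>0$, with probability tending to one,
\begin{equation}\label{eq:key}
  \frac{F_n(u)-F_n(w)}{\lambda}\geq c_1\norm{u-w}^2+\frac{\norm{w}^2-\norm{u}^2}{2}-\varepsilon
  \qquad\text{for all }u\in B .
\end{equation}
\end{lemma}

\begin{proof}
Put $\delta=u-w$. Apply Lemma~\ref{lem:pointwise} with $s=\inner{w,X_i}$ and $t=\inner{u,X_i}$, and average over $i$. Since $\nabla F_n(w)=\rho-\lambda w$ and $-2\inner{w,\delta}=\norm{\delta}^2+\norm{w}^2-\norm{u}^2$, we obtain
\[
  F_n(u)-F_n(w)\geq c\inner{\delta,(\hat A+\lambda)\delta}+\inner{\rho,\delta}
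  +\frac\lambda2(\norm{w}^2-\norm{u}^2)+\frac1n\sum_i\omega(\inner{\delta,X_i}),
\]
where $c$ depends only on $p$ and $r$. By Lemma~\ref{lem:moments}(i), with probability tending to one the first term is at least $c\norm{\delta}_\lambda^2/2$ for all $\delta$. Next,
\[
  |\inner{\rho,\delta}|\leq c\norm{\delta}_\lambda^2/4+\norm{R^{1/2}\rho}^2/c ,
\]
and $\norm{\delta}_\lambda^2\geq\lambda\norm{\delta}^2$. With Lemma~\ref{lem:moments}(iii), this proves \eqref{eq:key} when $p\geq2$, as $\omega=0$.

Let $p<2$. By Lemma~\ref{lem:inner}, $\norm{w}\leq2$ with probability tending to one. It is therefore enough to show that for every $\varepsilon>0$, with probability tending to one,
\begin{equation}\label{eq:odd}
  \Big|\sum_i\omega(\inner{\delta,X_i})\Big|\leq\varepsilon\,(n\norm{\delta}_\lambda^2+n\lambda)
  \qquad\text{whenever }\norm{\delta}\leq3 .
\end{equation}
Since $\nu$ is symmetric and $\omega$ is odd, we may replace the sum by $\sum_i\chi_iz_i(\delta)$, where $z_i(\delta)=\omega(\inner{\delta,X_i})$ and the $\chi_i$ are independent uniform signs, independent of the data. We condition on data satisfying
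\[
  \norm{R^{1/2}\hat AR^{1/2}}\leq2,\qquad \sum_i\ell_i^2\leq n^3\lambda .
\]
By Lemma~\ref{lem:moments}(i) and \eqref{eq:lev}, this event has probability tending to one.

For $K\geq n\lambda$, let $\Delta_K=\{\delta \mid \norm{\delta}\leq3,\ n\norm{\delta}_\lambda^2\leq K\}$. If $\delta\in\Delta_K$, then $\sum_i\inner{\delta,X_i}^2\leq CK$ and $\inner{\delta,X_i}^2\leq\ell_iK/n$. So the vector $z(\delta)$ has squared Euclidean norm at most $CK$ and at most $CK$ non-zero coordinates, and these all lie in
\[
  T=\{i \mid \ell_i\geq t_0^2n/K\},\qquad |T|\leq t_0^{-4}K^2n\lambda\leq CK^3 .
\]
We cover $\Delta_K$ by the perceptron argument, which was used for this purpose by \citet{zhang}. Let $b=K^{-1/5}$ and start from $\delta'=0$. While some $i\in T$ has $|\inner{\delta-\delta',X_i}|>b$, take the first such $i$ and add $\pm bX_i$ to $\delta'$, with the sign of this inner product. Each step lowers $\norm{\delta-\delta'}^2$ by at least $b^2$, so there are at most $9/b^2$ steps. The final value of $\delta'$ divides $\Delta_K$ into $N\leq(2|T|+1)^{9/b^2}$ classes. Within a class, two vectors $z(\delta)$ differ by at most $Cb$ in each coordinate, and hence by at most $CbK$ in $\ell^1$ norm. Choose one element in each class. The maximal inequality for sub-Gaussian variables gives, for the expectation over the signs,
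\[
  E\sup_{\delta\in\Delta_K}\Big|\sum_i\chi_iz_i(\delta)\Big|
  \leq CbK+C\{K\log(2N)\}^{1/2}\leq CbK+Cb^{-1}(K\log K)^{1/2}\leq CK^{4/5}.
\]
By Markov's inequality, the probability that the supremum exceeds $\varepsilon K/2$ for some $K\in\{2^ln\lambda \mid l=0,1,\ldots\}$ is at most $C\varepsilon^{-1}(n\lambda)^{-1/5}\to0$. Every $\delta$ with $\norm{\delta}\leq3$ lies in $\Delta_K$ for one of these $K$ with $K\leq\max(n\lambda,2n\norm{\delta}_\lambda^2)$. This proves \eqref{eq:odd}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
Let $\mathcal M_n$ be the set of minimisers of $F_n$ over $B$. Write $w_n$ for the vector $w$ with $\kappa=1-r^2$, which is the approximation in the theorem.

First take $\kappa=1-r^2-\varepsilon$, where $0<\varepsilon<1-r^2$. By Lemma~\ref{lem:inner}, $1-2\varepsilon\leq\norm{w}^2\leq1$ with probability tending to one. Then $F_n(u)\leq F_n(w)$ for all $u\in\mathcal M_n$, and \eqref{eq:key} gives $c_1\norm{u-w}^2\leq2\varepsilon$. Since $\lambda>\lambda_n$, and $(x-y)^2\leq x^2-y^2$ for $x\geq y\geq0$,
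\[
  E\norm{w_n-w}^2=\frac1n\sum_jv_j\Big(\frac1{a_j+\lambda_n}-\frac1{a_j+\lambda}\Big)^2
  \leq\frac{\Psi(\lambda_n)-\Psi(\lambda)}{n}=\varepsilon .
\]
As $\varepsilon$ is arbitrary and $c_1$ does not depend on it,
\begin{equation}\label{eq:allmin}
  \sup_{u\in\mathcal M_n}\norm{u-w_n}=o_P(1).
\end{equation}
This proves the expansion.

For uniqueness take $\kappa=2-r^2$, so that $\norm{w}^2\to2$ in probability. By \eqref{eq:key}, with probability tending to one, $F_n(w)<F_n(u)$ for all $u\in B$. By Lemma~\ref{lem:pointwise}, $F_n$ is convex on the convex set $\{u\in\Hil \mid \max_i|\inner{u,X_i}|\leq s_0\}$. This set contains $w$ and $\mathcal M_n$ with probability tending to one, by \eqref{eq:allmin} and by Lemma~\ref{lem:moments}(ii) applied to both $w$ and $w_n$. On these events, a small step from $u\in\mathcal M_n$ towards $w$ strictly decreases $F_n$, so $u$ cannot be an interior point of $B$. Two distinct elements of $\mathcal M_n$ would have as their midpoint an interior element of $\mathcal M_n$. Hence $\mathcal M_n$ is a single point of $\hs$.
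\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
Take $\kappa=1-r^2$. By Theorem~\ref{thm:expansion}, $\inner{\hat m_I,\hat m_J}=\inner{\mu+h_I,\mu+h_J}+o_P(1)$, and Lemma~\ref{lem:inner} gives \eqref{eq:general}. If $k=n$, then $\Psi(\lambda_n,\lambda_k)=(1-r^2)n$, which gives \eqref{eq:overlap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:helix}]
Let $k=\lfloor tn\rfloor$. Since $\Psi(\lambda_k)/\Psi(\lambda_n)\to t$ and $\Psi$ is decreasing, the hypothesis implies $y_n:=\lambda_k/\lambda_n\to1/q$. Integrating \eqref{eq:psi} term by term shows that $\Psi(\lambda_n,\lambda_k)$ is the average of $\Psi$ over $[\lambda_k,\lambda_n]$. As $\Psi(y\lambda)\leq y^{-2}\Psi(\lambda)$ for $y\leq1$, dominated convergence gives
\[
  \frac{\Psi(\lambda_n,\lambda_k)}{k}
  =\frac{(1-r^2)\,n}{k\,(1-y_n)}\int_{y_n}^1\frac{\Psi(y\lambda_n)}{\Psi(\lambda_n)}\,\ud y
  \longrightarrow\frac{1-r^2}{q^{\gamma}(q-1)}\int_{1/q}^1y^{-1-\gamma}\,\ud y .
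\]
Evaluating the integral and using \eqref{eq:general} with $|I\cap J|=n$ proves the first statement.

In the second statement, Assumption~\ref{as:none} holds by Proposition~\ref{prop:weak}, and Assumption~\ref{as:spec} holds because $\sigma_{j+1}/\sigma_j\to1$. We have $A=g''(0)\Sigma$ and $V=g'(0)^2\Sigma$. With $f_\lambda(x)=\sigma_{\lceil x\lambda^{-1/\alpha}\rceil}/\lambda$,
\[
  \lambda^{1+1/\alpha}\Psi(\lambda)=g'(0)^2\int_0^\infty\frac{f_\lambda(x)}{\{g''(0)f_\lambda(x)+1\}^2}\,\ud x .
\]
Here $f_\lambda(x)\to cx^{-\alpha}$ as $\lambda\downarrow0$, and the integrand is at most $C\min(1,x^{-\alpha})$. So the right-hand side has a finite positive limit, and $\gamma=1/\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Proposition~\ref{prop:weak} and Theorems~\ref{thm:expansion} and~\ref{thm:overlap}, (a) implies (b) and (c). Suppose that (a) fails, so that $D(\lambda)\leq D_0<\infty$ along a sequence $\lambda\to0$. All limits below are along this sequence. Call an index $j$, and an observation $\pm e_j$, rare if $\sigma_j\leq\lambda$, and common otherwise. Let $\varpi>0$ be the probability of a rare observation. The $j$th term of $D(\lambda)$ is at least $\min(\sigma_j/\lambda,\lambda/\sigma_j)/4$, so
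\[
  \varpi\leq4D_0\lambda,\qquad \sum_{j\text{ common}}\sigma_j^{-1}\leq4D_0/\lambda\leq16D_0^2/\varpi .
\]
Take $n=\lceil L/\varpi\rceil\to\infty$, where the constant $L$ is chosen below.

Consider the sample indexed by $I$. Let $N_j^\pm$ be the number of its observations equal to $\pm e_j$, and let $N_j=N_j^++N_j^-$. A sample centre $u$, with coordinates $u_j=\inner{u,e_j}$, minimises $\sum_j\{N_j^+g(u_j)+N_j^-g(-u_j)\}$ over $B$. Setting $u_j$ to zero keeps $u$ in $B$. By \eqref{eq:even} and the bound $|g(t)-g(-t)|\leq C|t|$, it follows that $c_0N_ju_j^2\leq C|N_j^+-N_j^-|\,|u_j|$. Therefore every sample centre satisfies
\[
  \sum_{j\text{ common}}u_j^2\leq U_I:=\sum_{j\text{ common}}U_j,\qquad
  U_j=\begin{cases}C(N_j^+-N_j^-)^2/N_j^2,&N_j\geq1,\\ 1,&N_j=0.\end{cases}
\]
The signs of the observations are uniform, so $E(U_j\mid N_j)\leq C/(N_j+1)$. Now condition on which of $X_1,\ldots,X_{3n}$ are rare, and suppose that at most one is. For common $j$, the count $N_j$ is then binomial with at least $2n-1$ trials and success probability at least $\sigma_j$, so $E\{1/(N_j+1)\}\leq1/(2n\sigma_j)$. The conditional mean of $U_I$ is thus at most $CD_0^2/L$, and the same holds for the corresponding variable $U_J$. Fix $L$ so large that the event $\mathcal E=\{U_I\leq1/10,\ U_J\leq1/10\}$ has conditional probability at least $1/2$.

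With probability $(1-\varpi)^{3n}\to e^{-3L}$, no observation is rare. If $\mathcal E$ also occurs, then $\hat m_I$ has a non-zero component in the closed span of the rare $e_j$. This component is orthogonal to the data, and changing its sign gives a second sample centre. So (b) fails.

With probability $n\varpi(1-\varpi)^{3n-1}\to Le^{-3L}$, exactly one observation $x$ is rare and its index lies in $I\cap J$. Both objective functions then depend on the rare coordinates of $u$ only through $g(\inner{u,x})$, which is strictly decreasing in $\inner{u,x}$. Each of $\hat m_I$ and $\hat m_J$ therefore has the form $v+(1-\norm{v}^2)^{1/2}x$, where $v$ is its common part. If $\mathcal E$ also occurs, then $\inner{\hat m_I,\hat m_J}\geq9/10-1/10=4/5$ for every choice of centres. So (c) fails.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Afsari(2011)]{afsari}
B.~Afsari. Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. \emph{Proc. Amer. Math. Soc.}, 139:655--673, 2011.

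\bibitem[Bhattacharya and Patrangenaru(2003)]{bp03}
R.~Bhattacharya and V.~Patrangenaru. Large sample theory of intrinsic and extrinsic sample means on manifolds, I. \emph{Ann. Statist.}, 31:1--29, 2003.

\bibitem[Bhattacharya and Patrangenaru(2005)]{bp05}
R.~Bhattacharya and V.~Patrangenaru. Large sample theory of intrinsic and extrinsic sample means on manifolds, II. \emph{Ann. Statist.}, 33:1225--1259, 2005.

\bibitem[Caponnetto and De~Vito(2007)]{cdv}
A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.}, 7:331--368, 2007.

\bibitem[Dai(2022)]{dai}
X.~Dai. Statistical inference on the Hilbert sphere with application to random densities. \emph{Electron. J. Stat.}, 16(1), 2022.

\bibitem[Eltzner(2019)]{eltzner}
B.~Eltzner. Geometrical smeariness -- a new phenomenon of Fr\'echet means. arXiv:1908.04233, 2019.

\bibitem[Eltzner and Huckemann(2019)]{eh19}
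B.~Eltzner and S.~F. Huckemann. A smeary central limit theorem for manifolds with application to high-dimensional spheres. \emph{Ann. Statist.}, 47:3360--3381, 2019.

\bibitem[Evans and Jaffe(2024)]{ej}
S.~N. Evans and A.~Q. Jaffe. Limit theorems for Fr\'echet mean sets. \emph{Bernoulli}, 30:419--447, 2024.

\bibitem[Fr\'echet(1948)]{frechet}
M.~Fr\'echet. Les \'el\'ements al\'eatoires de nature quelconque dans un espace distanci\'e. \emph{Ann. Inst. H. Poincar\'e}, 10:215--310, 1948.

\bibitem[Huckemann and Lytchak(2026)]{hl}
S.~F. Huckemann and A.~Lytchak. Dense uniqueness and dense nonuniqueness of Fr\'echet means. arXiv:2610.11946, 2026.

\bibitem[Jaffe(2026)]{jaffe}
A.~Q. Jaffe. Fr\'echet means in infinite dimensions. arXiv:2410.17214, 2026.

\bibitem[Lambley et~al.(2026)]{lst}
H.~Lambley, T.~J. Sullivan and S.~Taylor. On the Onsager--Machlup functional of the infinite-dimensional angular central Gaussian distribution and related measures. arXiv:2611.04781, 2026.

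\bibitem[Mor\'e and Sorensen(1983)]{ms}
J.~J. Mor\'e and D.~C. Sorensen. Computing a trust region step. \emph{SIAM J. Sci. Statist. Comput.}, 4:553--572, 1983.

\bibitem[Rosenthal(1970)]{rosenthal}
H.~P. Rosenthal. On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. \emph{Israel J. Math.}, 8:273--303, 1970.

\bibitem[Sch\"otz(2026)]{schoetz}
C.~Sch\"otz. Weighted power Fr\'echet means in metric spaces with curvature bounded above. arXiv:2610.00501, 2026.

\bibitem[Tavakoli(2026)]{tavakoli}
S.~Tavakoli. On the existence and non-existence of centres of mass on Hilbert spheres. arXiv:2607.13667, 2026.

\bibitem[van~der Vaart(1998)]{vdv}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[von Neumann and Schoenberg(1941)]{vns}
J.~von Neumann and I.~J. Schoenberg. Fourier integrals and metric geometry. \emph{Trans. Amer. Math. Soc.}, 50:226--251, 1941.

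\bibitem[Yokota(2017)]{yokota}
T.~Yokota. Convex functions and $p$-barycenter on CAT(1)-spaces of small radii. \emph{Tsukuba J. Math.}, 41:43--80, 2017.

\bibitem[Zhang(2002)]{zhang}
T.~Zhang. Covering number bounds of certain regularized linear function classes. \emph{J. Mach. Learn. Res.}, 2:527--550, 2002.

\bibitem[Ziezold(1977)]{ziezold}
H.~Ziezold. On expected figures and a strong law of large numbers for random elements in quasi-metric spaces. In \emph{Transactions of the Seventh Prague Conference on Information Theory, Statistical Decision Functions, Random Processes}, pages 591--602, 1977.

\end{thebibliography}

\end{document}
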